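\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Equivalence Query Learning of Polytopes over the\\ Boolean Cube in Time $2^{\tilde O(\sqrt n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a \emph{seed lemma for halfspaces} and use it to learn unions or
intersections of $s$ halfspaces over $\{0,1\}^n$ from equivalence queries
alone. The algorithm is randomized, allows arbitrary weights, and runs in
time $2^{O(\sqrt n\log^2 n\log(ns))}$. For $s=\poly(n)$ the exponent $1/2$
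is optimal, unless learning with rounding has a subexponential algorithm.
We also give a proper algorithm running in time
$2^{O(n^{2/3}\log n\log(ns))}$.
\end{abstract}

\section{Introduction}

A single halfspace over $\{0,1\}^n$ can be learned in polynomial time in
Angluin's equivalence query (EQ) model~\cite{Ang88,MT94}. A union of
halfspaces is much harder, because a positive counterexample does not say
which halfspace it belongs to. Polynomial threshold functions get around
this when there are few halfspaces and the weights are small~\cite{KOS04}.
They fail in general: Sherstov showed that two halfspaces can require degree
$\Omega(n)$~\cite{She13}. To our knowledge, no EQ algorithm with running
time $2^{o(n)}$ has been published, even for two arbitrary halfspaces.

A DNF formula is a special union of halfspaces. Hellerstein, Kletenik,
Sellie and Servedio~\cite{HKSS12} learned DNF properly from equivalence
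queries in time $2^{\tilde O(\sqrt n)}$. Their algorithm keeps a list of
short descriptions, called \emph{seeds}, runs a simple learner for each, and
predicts with the OR of these learners. Their seed lemma guarantees that
some seed is always useful. They remark that the method should apply to
other classes that have seeds.

For general halfspaces, recent progress has been in the PAC model. Alman,
Patel and Servedio~\cite{APS26} learn any function of $s$ halfspaces over
$\R^n$ in time $2^{\sqrt n(\log n)^{O(s)}}$, which is nontrivial only for
$s=O(\log n/\log\log n)$; see also~\cite{Two26}. Patel and
Vempala~\cite{PV26} learn intersections of $s$ halfspaces with integer
weights at most $W$ in time $2^{O(\sqrt{n\log(nW)\log s})}\poly(s,nW)$. This
gives nothing for general halfspaces over the cube, which can need
$W=n^{\Theta(n)}$. A recent agnostic algorithm takes time
$2^{O(n/\log\log n)}$ for $n^{2-\Omega(1)}$ arbitrary halfspaces over the
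cube~\cite{Agn27}. All of these algorithms rely on independent random
examples.

Our main result (Theorem~\ref{thm:main}) is an EQ algorithm for unions of
$s$ arbitrary halfspaces over $\{0,1\}^n$ with running time
\[
2^{O(\sqrt n\,\log^2 n\,\log(ns))}.
\]
Complementing the labels gives the same bound for intersections. Thus on the
cube, polynomially many halfspaces can be learned in time
$2^{\tilde O(\sqrt n)}$ with no bound on the weights and with examples chosen
by an adaptive adversary. Equivalently, they can be learned online with
$2^{\tilde O(\sqrt n)}$ mistakes and time per example.

The exponent $1/2$ is unlikely to be improvable, even in the easier PAC
model. Klivans and Sherstov proved a $2^{\tilde\Omega(\sqrt n)}$ lower bound
for statistical query algorithms~\cite{KS07}; see also~\cite{Tie24}. Their
cryptographic reduction~\cite{KS09} shows that a smaller exponent would give
a subexponential algorithm for learning with rounding. We recall it in
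Section~\ref{sec:lower}.

The hypotheses of our main algorithm are not unions of halfspaces. We also
give a proper algorithm, with running time $2^{\tilde O(n^{2/3})}$ for
$s=\poly(n)$ (Theorem~\ref{thm:proper}). We do not know whether the exponent
$1/2$ can be achieved properly.

Our seeds are sets of $\tilde O(\sqrt n)$ positive examples, guessed to lie
in the same halfspace. A seed defines a convex body of weight vectors, and
it predicts 1 when a noticeable fraction of the body does. Guessing examples
and measuring the volume of the consistent halfspaces is the idea of Patel
and Vempala~\cite{PV26}, and the lopsided vote goes back to apple
tasting~\cite{HLL00}. Each guessed example pays for about $\sqrt n$ halvings
of the volume. That is enough to locate a weight vector to inverse
polynomial precision, but arbitrary weights need about $n$ such steps in
succession.

We show that the guesses need not accumulate. Given a seed that works at one
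precision, there are two possibilities. Either a seed of the same size works
at the next precision, so the old one can be forgotten, or many future
examples lie in a region that is thin in at least $\sqrt n$ new directions.
In the second case we restart inside the region. The learner can recognize a
good region by counting, so it does not have to pay for the guesses that
found it. Finally, a set of Boolean vectors can become thin in a new
direction only $O(n\log n)$ times.

Three tools in the proof are borrowed. The last bound is a pigeonhole
argument on subset sums, of the kind used for halfspaces in~\cite{KLMZ17}.
We find regions by following the entropy of a sum of independent vectors, as
in~\cite{KV83}. We choose among them with the ``pick a winner'' rule of
Awerbuch, Azar, Fiat and Leighton~\cite{AAFL96}.

\section{Preliminaries}

The learning model is described in Appendix~\ref{app:model}. Logarithms and
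entropies are in base 2. We assume that $n$ is large and that $s\ge 1$ is
given. We also assume $\log s\le\sqrt n$, since otherwise memorizing the
positive counterexamples meets all our bounds.

Let $d=n+1$ and identify the cube with $X=\{1\}\times\{0,1\}^n$. The target
$f$ has $f(x)=1$ iff $w_i\cdot x>0$ for some $i\le s$. By Cramer's rule and
Hadamard's inequality we may assume that
\[
w_i\in[-\tfrac12,\tfrac12]^d \qquad\text{and}\qquad
|w_i\cdot x|\ge\gamma:=d^{-d}\quad\text{for all }x\in X .
\]
The learner stores some negative examples. The \emph{version space} is
\[
V=\{w\in[-1,1]^d : w\cdot z\le 0\text{ for every stored negative example }z\}.
\]
It shrinks over time, and it always contains $0,w_1,\dots,w_s$.

For a convex body $K\subset\R^d$ and $x\in\R^d$, let
\[
\|x\|_K=\max_{w\in K}|w\cdot x|,\qquad
\mu_K(x)=\frac{\vol\{w\in K: w\cdot x>0\}}{\vol K}.
\]
The first quantity is a norm in $x$. The following standard facts are proved
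in Appendix~\ref{app:convex}.

\begin{fact}\label{fact:convex}
Let $K\subset\R^d$ be a convex body and let $x\ne0$.
\begin{enumerate}
\item[(a)] If $\eta\ge0$ and $\max_{w\in K}w\cdot x>2d\eta$, then
$\vol\{w\in K:w\cdot x>0\}\ge\frac12\vol\{w\in K:w\cdot x\ge-\eta\}$.
\item[(b)] If $K'\subseteq K$ is a convex body with $0\in K'$ and
$\vol K'\ge\frac12\vol K$, then $\|x\|_K\le 4d\|x\|_{K'}$.
\item[(c)] A compact set that spans a $v$-dimensional space contains $v$
points such that every point of the set is a linear combination of them
with coefficients in $[-1,1]$.
\end{enumerate}
\end{fact}

We have one free parameter $t$, a power of two with $\sqrt d\le t\le d^{3/4}$.
Set
\[
N=\lceil 4d\log d\rceil,\quad r=\lceil\log d\rceil,\quad D=d^3,\quad
\Lambda=N^{6r+2},\quad \Gamma=2N\Lambda,\quad
\kappa=\Big\lceil\frac{d\log(N\Lambda\Gamma)+1}{t}\Big\rceil .
\]
Let $\chi,R,Z,Q$ be the smallest powers of two satisfying
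\[
\chi\ge sd^2,\qquad R\ge\chi d^{10},\qquad Z\ge 8tN\Lambda\Gamma,\qquad
Q\ge 32\,\chi RDd^2Z^4 .
\]
Thus $R=\poly(d,s)$, $\kappa=O(d\log^2d/t)$ and $\log Q=O(\log^2d+\log s)$.

\section{Seeds}\label{sec:seeds}

A \emph{scale} is a number of the form $d\,\Gamma^{-i}$, for an integer
$i\ge0$, that is at least $\gamma/(2d)$. There are fewer than $D$ scales.

\begin{definition}
A \emph{seed} is a triple $(S,S',\rho)$, where $S$ and $S'$ are sets of
positive examples and $\rho$ is a scale. Its \emph{body} is
\[
K(S,S',\rho)=\{w\in V:\ |w\cdot y|\le\rho\text{ for }y\in S,\quad
w\cdot y\ge-\rho/\Gamma\text{ for }y\in S'\}.
\]
A seed with body $K$ \emph{covers} $x$ if $\mu_K(x)\ge2^{-\kappa-1}$.
\end{definition}

Bodies shrink along with $V$. The version space contains a cube of side
$2\gamma/d$ centered at $w_1$, and every body contains $\frac{\rho}{\Gamma d}V$.
So at all times, every body $K$ contains $0$ and a cube of side
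$\gamma^2/(\Gamma d^3)$. In particular,
\begin{equation}\label{eq:vol}
2^{d-D}\le\vol K\le 2^d .
\end{equation}

Thin regions are described by the following objects.

\begin{definition}
A \emph{chain} is a sequence $F$ of pairs $(u_i,y_i)\in\R^d\times X$ such
that $u_i\cdot y_i=1$, and $|u_i\cdot y_j|\le1/N$ whenever $i<j$. Its
\emph{region} is $X(F)=\{x\in X:|u_i\cdot x|\le1/N\text{ for all }i\}$.
\end{definition}

\begin{lemma}\label{lem:chain}
Every chain has length less than $N$.
\end{lemma}

\begin{proof}
Suppose not. Since $2^N>(N+1)^d$, two different subsets of $y_1,\dots,y_N$
have the same sum. Let $i$ be the least index that is in just one of them.
Applying $u_i$ to the difference of the sums gives $1\le(N-1)/N$.
\end{proof}

A chain $F$ can be \emph{extended} using a body $K$, a finite set
$Y\subseteq X(F)$, and a number $g$ called the \emph{gain}. For
$i=1,\dots,g$, choose $y_i\in Y$ at the largest $\|\cdot\|_K$-distance
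$\delta_i$ from the span of $y_1,\dots,y_{i-1}$. The extension exists if $Y$
is nonempty and all $\delta_i$ are positive. In that case linear programming
duality gives vectors $u_i$ with
\begin{equation}\label{eq:ext}
u_i\cdot y_i=1,\qquad u_i\cdot y_j=0\ \ (j<i),\qquad
|u_i\cdot x|\le\|x\|_K/\delta_i\ \ (x\in\R^d).
\end{equation}
Appending $(u_g,y_g),\dots,(u_1,y_1)$ to $F$, in this order, gives a chain.

Our seed lemma concerns the following process, which we call a \emph{stage}.
A chain $F$ is given, and a sequence of $m$ positive examples in $X(F)$
arrives one at a time. Here $m\ge Q^{d/t}$ is a power of $Q$. The sequence is
fixed in advance, and we treat its entries as distinct even if they are equal
as vectors. Before each arrival, an adversary who has seen all the coins
tossed so far may store any negative examples it likes. The learner does the
following.
\begin{enumerate}
\item It splits the sequence into $R$ blocks of $b=m/R$ examples. After each
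block it draws two batches of samples, one after the other. A batch
consists of $4\chi d^2$ independent uniform examples from each completed
block. The \emph{pool} is the set of all samples drawn so far.
\item It keeps all \emph{active} seeds. A seed $(S,S',\rho)$ is active if each
of $S$ and $S'$ consists of at most $(r+2)t$ pool examples and at most $r$
further examples that have already arrived in this stage.
\item Just before each arrival, it extends $F$ using the current body of each
active seed, the pool, and each power of two $g\in[t,d]$. The extensions
that exist are called \emph{candidates}.
\end{enumerate}

\begin{lemma}[Seed lemma for halfspaces]\label{lem:seed}
For every sequence and every adversary, with probability at least $3/4$ one
of the following happens during the stage.
\begin{enumerate}
\item[(i)] Some example is covered on arrival by an active seed.
\item[(ii)] Some candidate $F'$, of gain $g$, has the property that at least
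$d^2m/Q^{g/t}$ of the examples arriving after it is formed lie in $X(F')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each example $x$ a \emph{color} $(i,a)$ such that
$a\le w_i\cdot x<2a$ and $a\in\{\gamma,2\gamma,4\gamma,\dots\}$. There are at
most $\chi$ colors, so some color occurs at least $b/\chi$ times in each of
$d^{10}$ blocks. Fix this color $(i,a)$ and these blocks, and write
$w^*=w_i$. From now on we consider only examples of this color in these
blocks.

We describe an observer who knows the target and the sequence, and who
updates some data after each of these blocks. We show that, unless a batch
of samples is unlucky, each block yields (i), (ii), or an update. We then
show that there cannot be $d^{10}$ updates.

\medskip\noindent\textbf{The observer's data.}
There are five items. Whenever one changes, all later items return to their
defaults.
\begin{enumerate}
\item[(A)] A set $B$ of pool examples, initially empty. An example is
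\emph{regular} if it lies in $N\conv(B\cup-B\cup\{0\})$. All examples
in the items below are regular.
\item[(B)] A scale $\rho$ and a set $S$ such that
\begin{equation}\label{eq:loc}
|w\cdot y|\le\Lambda\rho\qquad\text{for all }w\in K(S,\emptyset,\rho)
\text{ and }y\in B .
\end{equation}
The default is $\rho=d$, $S=\emptyset$. We write $\eta=\rho/\Gamma$. By
\eqref{eq:loc}, every such $w$ has $|w\cdot x|\le N\Lambda\Gamma\eta$ for
every regular $x$.
\item[(C)] A set $S_0$ of fewer than $t$ pool examples, by default empty. An
example $x$ is \emph{low} if $w\cdot x\le2d\eta$ for all
$w\in K(S,S_0,\rho)$.
\item[(D)] A set $S'\supseteq S_0$, a power of two $v\ge2t$, and a number
$\lambda\le N^{6r}$, such that $K(S,S',\rho)$ is $(v,\lambda)$-flat. A body
$K$ is \emph{$(v,\lambda)$-flat} if some subspace $L$ of dimension at most
$v$ is within $\|\cdot\|_K$-distance $\lambda\eta$ of every $y\in B$. The
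default is $S'=S_0$, $v=2^r$, $\lambda=1$.
\item[(E)] Sets $G_1,\dots,G_k$ of low examples, taken from distinct blocks
and each of size at least $b/(4\chi)$, where $k<t$. The default is $k=0$.
\end{enumerate}
All these conditions remain true when $V$ shrinks.

Each time item (D) is set, the observer fixes a \emph{sketch}
$\phi(x)\in\mathbb Z^v$ of every regular $x$. Let $K=K(S,S',\rho)$ at that
time. Apply Fact~\ref{fact:convex}(c) to the $\|\cdot\|_K$-ball of radius
$\eta$ in $L$, obtaining a basis $e_1,e_2,\dots$ of $L$. A regular $x$ is
within distance $N\lambda\eta$ of a point of $L$. Round the coordinates of
that point to integers, and pad with zeros, to get $\phi(x)$. Then
\begin{equation}\label{eq:sketch}
\Big\|x-\sum_j\phi_j(x)e_j\Big\|_K\le(N\lambda+d)\eta\le2N\lambda\eta,
\qquad |\phi_j(x)|\le3N\Lambda\Gamma .
\end{equation}

Let $\xi=\phi(p_1)+\dots+\phi(p_k)$, where the $p_j\in G_j$ are independent
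and uniform, and let $A$ be the support of $\xi$. The observer also maintains
the entropy bound
\begin{equation}\label{eq:entropy}
H(\xi)\ge k\cdot\frac vt\log Z .
\end{equation}
By \eqref{eq:sketch}, a sum of at most $t$ sketches takes fewer than $Z^v$
values. Hence \eqref{eq:entropy} prevents $k$ from reaching $t$.

\medskip\noindent\textbf{The update after a block.}
Let $C$ be the set of regular examples in the block. Call $x\in C$
\emph{cutting} if, when it arrives,
\[
\vol K(S,S_0\cup\{x\},\rho)<2^{-\kappa}\vol K(S,S_0,\rho).
\]
Let $G$ be the set of examples in $C$ that are not cutting. Assume (i) does
not happen. The seed $(S,S_0,\rho)$ is active, so Fact~\ref{fact:convex}(a)
shows that every example in $G$ is low.

Let $\theta=b/(16\chi Z^{2v/t})$. This is a positive integer, because
$v/2\le d$ and $m\ge Q^{d/t}$. Call $\sigma\in A$ \emph{good} if there is an
$x'\in C$ for which at least $\theta$ later examples $x\in C$ satisfy
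\begin{equation}\label{eq:collide}
\sigma+\phi(x')-\phi(x)\in A .
\end{equation}
Which values are good is determined before the block starts. The observer
uses the first case that applies.

\smallskip\noindent\textbf{Case 1:} $|C|<b/(2\chi)$.
At least $b/(2\chi)$ examples in the block are not regular. The observer
finds one in the first batch after the block and adds it to $B$.

\smallskip\noindent\textbf{Case 2:} $|G|<b/(4\chi)$.
At least $b/(4\chi)$ examples are cutting. The observer finds one in the
first batch after the block and adds it to $S_0$. If now $|S_0|=t$, it
empties $S_0$.

\smallskip\noindent\textbf{Case 3:} $\Pr[\xi\text{ is good}]<1/2$.
The observer sets $G_{k+1}=G$. To check \eqref{eq:entropy}, let $p$ be
uniform in $G$ and independent of $\xi$, and let $\xi'=\xi+\phi(p)$. If $\xi$
is not good, then $p$ is one of the last $\theta$ elements of
$\{x\in C:\xi'-\phi(x)\in A\}$. Since $\theta\le|G|$, it follows that
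$H(p\mid\xi')\le1+\frac12\log\theta+\frac12\log|G|$. Therefore
\[
H(\xi')-H(\xi)=\log|G|-H(p\mid\xi')\ge\frac12\log\frac{|G|}{\theta}-1
\ge\frac vt\log Z .
\]

\smallskip\noindent\textbf{Case 4:} $\Pr[\xi\text{ is good}]\ge1/2$.
In the last batch drawn before the block, the observer finds $p_j\in G_j$
such that $\sigma=\sum_j\phi(p_j)$ is good. (If $k=0$, no samples are
needed.) Take $x'$ as in \eqref{eq:collide}, and let
$S''=S'\cup\{p_1,\dots,p_k,x'\}$. The seed $(S,S'',\rho)$ is active once $x'$
has arrived.

Let $x$ be one of the $\theta$ later examples in \eqref{eq:collide}, and let
$K_x$ be the body of this seed when $x$ arrives. There are $p'_j\in G_j$ with
\[
\phi(x)+\sum_j\phi(p'_j)=\phi(x')+\sum_j\phi(p_j).
\]
Every $w\in K_x$ is at least $-\eta$ on $x'$ and on each $p_j$. It is at most
$2d\eta$ on each $p'_j$, since these are low. So by \eqref{eq:sketch},
\[
w\cdot x\ \ge\ -\big((k+1)+2dk+4(k+1)N\lambda\big)\eta\ \ge\ -7N^2\lambda\eta
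\qquad\text{for all }w\in K_x .
\]
Since $x$ is not covered, Fact~\ref{fact:convex}(a) now gives
$\|x\|_{K_x}\le14N^3\lambda\eta$.

By \eqref{eq:vol}, at least $\theta/(2D)$ of these examples share the value
of $\lfloor\log\vol K_x\rfloor$. Let $K^*$ be the body $K_x$ of the earliest
of them. By Fact~\ref{fact:convex}(b), all of them satisfy
\[
\|x\|_{K^*}\le56N^4\lambda\eta\le N^5\lambda\eta .
\]

Put $g=v/2$. Suppose first that $K^*$ is not $(g,N^6\lambda)$-flat. The pool
contains $B$, so the candidate of gain $g$ formed from $K^*$ exists and has
$\delta_j>N^6\lambda\eta$ for all $j$. By \eqref{eq:ext}, its region contains
all these examples. Their number is at least
\[
\frac{\theta}{2D}=\frac{m}{32\chi RD\,Z^{4g/t}}\ge\frac{d^2m}{Q^{g/t}},
\]
so (ii) holds.

Otherwise the observer replaces $(S',v,\lambda)$ by $(S'',v/2,N^6\lambda)$.
If now $v=t$, it immediately moves to the next scale, as follows.

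\medskip\noindent\textbf{Moving to the next scale.}
We first check that $\eta$ is a scale. The vector
$w=\min(1,\rho/2a)\,w^*$ has $0\le w\cdot y\le\rho$ on every example of our
color, so $w\in K(S,S_0,\rho)$. The set $G$ is nonempty and its elements are
low. Hence $\min(a,\rho/2)\le2d\eta$. Since $\rho/2>2d\eta$, we get
$\eta\ge a/(2d)\ge\gamma/(2d)$.

The body $K(S,S',\rho)$ is $(t,\lambda)$-flat. For each $y\in B$ choose
$\tilde y\in L$ within distance $\lambda\eta$ of $y$. Applying
Fact~\ref{fact:convex}(c) to the points $\tilde y$ selects a set
$S^+\subseteq B$ of size at most $t$ with the following property. If
$w\in K(S,S',\rho)$ and $|w\cdot y|\le\eta$ on $S^+$, then
\begin{equation}\label{eq:next}
\max_{y\in B}|w\cdot y|\le\big(t(1+\lambda)+\lambda\big)\eta\le\Lambda\eta .
\end{equation}
The observer replaces $(S,\rho)$ by $(S'\cup S^+,\eta)$, discarding the old
$S$.

Suppose \eqref{eq:loc} fails for the new pair. Then some
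$w\in K(S'\cup S^+,\emptyset,\eta)$ violates \eqref{eq:next}. Scaling $w$
toward $0$, we may assume that
$\Lambda\eta<\max_{y\in B}|w\cdot y|\le2\Lambda\eta$. The examples in the old
$S$ are regular, so $|w\cdot y|\le2N\Lambda\eta=\rho$ on them. Thus $w$ lies
in the old body $K(S,S',\rho)$, and \eqref{eq:next} does hold. This
contradiction proves \eqref{eq:loc}.

The number $v$ is halved at most $r$ times before item (D) is reset. This
gives $\lambda\le N^{6r}$. It also shows that $S'$, $S''$ and $S'\cup S^+$
contain at most $(r+2)t$ pool examples and $r$ others. So the seeds we used
are indeed active.

\medskip\noindent\textbf{Counting the updates.}
An example $y$ added to $B$ is not regular. By separation, there is a $u$
with $u\cdot y=1$ and $|u\cdot y'|\le1/N$ for all older $y'\in B$. So $B$,
listed from newest to oldest, gives a chain. By Lemma~\ref{lem:chain}, item
(A) changes fewer than $N$ times. While (A) is fixed, (B) changes fewer than
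$D$ times.

Now fix (A) and (B), and suppose $S_0$ grows from empty to size $t$. Let
$K_{\rm old}$ and $K_{\rm new}$ denote $K(S,\emptyset,\rho)$ at the start and
end of this period. Each added example was cutting, and bodies only shrink,
so at the end $\vol K(S,S_0,\rho)\le2^{-\kappa t}\vol K_{\rm old}$. On the
other hand $S_0$ is regular, so $K(S,S_0,\rho)$ contains
$K_{\rm new}/(N\Lambda\Gamma)$. By the choice of $\kappa$,
$\vol K_{\rm new}\le\frac12\vol K_{\rm old}$. By \eqref{eq:vol}, item (C)
therefore changes fewer than $t(D+1)$ times.

While (A)--(C) are fixed, (D) changes at most $r$ times. While (A)--(D) are
fixed, (E) changes fewer than $t$ times. The total number of updates is at
most $N\cdot D\cdot t(D+1)\cdot(r+1)\cdot t<d^{10}$.

\medskip\noindent\textbf{The samples.}
Every set that the observer searches is determined before the relevant batch
is drawn, and it has density at least $1/(4\chi)$ in its block. Split the
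batch into $d$ equal parts. A part misses a given set with probability at
most $e^{-d}$. This handles Cases 1 and 2. In Case 4, if a part meets every
$G_j$, then its first elements in the $G_j$ are independent and uniform. They
give a good sum with probability at least $1/2$. So the observer fails to
find what it needs, in some block, with probability at most
$d^{10}\big((dt+1)e^{-d}+2^{-d}\big)<1/4$.
\end{proof}

\section{Predicting one example using seeds}\label{sec:predict}

We next combine stages into a procedure that has a small chance of covering
one example of a long, fixed sequence. The difficulty is that a stage has
exponentially many candidates. Guessing the right one in every stage would
cost too much, so we choose by counting.

Let $\ell=\lceil N/t\rceil+\lceil d/t\rceil$ and $M=Q^\ell$. For a chain $F$
whose length $|F|$ is a multiple of $t$, let $m(F)=Q^{\ell-|F|/t}$. By
Lemma~\ref{lem:chain}, $m(F)\ge Q^{d/t}$. The pool has size $\poly(d,s)$.
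Hence $M$, and the numbers of active seeds and of candidates in a stage of
length at most $M$, are all $2^{O(E)}$, where
\begin{equation}\label{eq:E}
E=t\log d\,\log(ds)+\frac dt\log^2d\,(\log^2d+\log s).
\end{equation}
Let $J=d^2$. Since $E=o(d^2)$, a stage has at most $2^{J-3}$ candidates.

The procedure \textsc{Predict} starts with the empty chain. Given a chain
$F$, it runs a stage on the next $m(F)$ examples that lie in $X(F)$, and
ignores all others. For each candidate $F'$ it counts the examples that have
arrived in $X(F')$ since $F'$ was formed. When this count reaches
$j\cdot m(F')$, for $1\le j\le J$, it holds a \emph{trial of level $j$}: with
probability $2^{j-J}$ it \emph{picks} $F'$. Simultaneous trials are held in a
fixed order. The first pick ends the stage, and a new stage begins with the
chain $F'$. If a stage ends with no pick, the procedure stops.

\begin{lemma}\label{lem:predict}
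For every fixed sequence of $M$ positive examples, and every adversary that
stores negative examples, with probability at least $4^{-\ell}$ some example
is covered on arrival by an active seed of \textsc{Predict}.
\end{lemma}

\begin{proof}
Consider a stage with chain $F$ such that at least $m(F)$ of the remaining
examples lie in $X(F)$. This holds for the first stage. Stop the experiment
as soon as an example is covered, and let $\alpha$ be the probability that
this happens during the stage.

Call a trial for $F'$ \emph{safe} if at least $m(F')$ of the examples still
to come lie in $X(F')$. Safety is determined before the coin is tossed. Let
$\beta$ be the probability that the stage ends with a pick in a safe trial.

A candidate of gain $g$ has $m(F')=m(F)/Q^{g/t}$. So the candidate in
Lemma~\ref{lem:seed}(ii) reaches level $J$, where it is picked with
certainty, unless the stage has already ended. Hence with probability at
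least $3/4$, an example is covered or a pick is made.

A pick at level 1 has probability at most $2^{J-3}2^{1-J}=1/4$. For $j\ge2$,
the probability of a pick at level $j$ is $2^{j-J}$ times the expected number
of level-$j$ trials. Each such trial is preceded by a safe trial of level
$j-1$ for the same candidate. So this probability is at most twice that of a
safe pick at level $j-1$. Altogether $3/4\le\alpha+1/4+2\beta$, and so
$\alpha+\beta\ge1/4$.

After a safe pick, the same argument applies to the next stage. Each pick
lengthens the chain by at least $t$, so by Lemma~\ref{lem:chain} there are
fewer than $\ell$ picks.
\end{proof}

\section{EQ-learning unions of halfspaces using seeds}\label{sec:eq}

An EQ oracle does not fix its counterexamples in advance. We deal with this
by running enough copies of \textsc{Predict} to handle all sequences at once.
The algorithm runs $P=4^\ell(dM+4)$ independent copies, which share one
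version space. It repeats the following steps.

\begin{enumerate}
\item For each active seed of each copy, draw $2^\kappa d^3$ uniform points
$w$ from its body. The \emph{test} of the seed accepts $x$ if at least a
$2^{-\kappa-2}$ fraction of these points have $w\cdot x>0$.
\item Ask an equivalence query with the OR of all the tests. If the answer is
yes, stop.
\item If the counterexample is negative, store it. If it is positive, give it
to every copy as its next example.
\end{enumerate}

\begin{lemma}\label{lem:copies}
However the positive examples and the stored negative examples are chosen,
the probability that $M$ positive examples arrive and none is covered on
arrival by an active seed of any copy is at most $e^{-4}$.
\end{lemma}

\begin{proof}
Fix a sequence $x_1,\dots,x_M$ of positive examples. Suppose copy $c$ has
processed $x_1,\dots,x_j$. Let $\pi_{c,j}$ be the largest probability, over
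all adversaries storing negative examples, that it covers none of
$x_{j+1},\dots,x_M$, starting from its current state and the current $V$. By
Lemma~\ref{lem:predict}, $\pi_{c,0}\le1-4^{-\ell}$.

In the actual run, let $\Phi_j=\prod_c\pi_{c,j}$ if the first $j$ positive
examples are $x_1,\dots,x_j$ and none was covered. Otherwise let $\Phi_j=0$.
Condition on everything up to the arrival of the next positive example, and
suppose that it is $x_{j+1}$ and is not covered. The negative examples stored
in the meantime form a legal move of the adversary against each copy. So the
conditional expectation of $\pi_{c,j+1}$ is at most $\pi_{c,j}$. The copies
toss independent coins, and therefore
$\mathbb E\,\Phi_{j+1}\le\mathbb E\,\Phi_j$.

Thus the probability that this particular sequence arrives and is never
covered is at most $(1-4^{-\ell})^P\le e^{-dM-4}$. There are at most $2^{dM}$
sequences.
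\end{proof}

Call a test for a body $K$ \emph{accurate} if it accepts every $x\in X$ with
$\mu_K(x)\ge2^{-\kappa-1}$ and rejects every $x\in X$ with
$\mu_K(x)<2^{-\kappa-3}$. By a Chernoff bound, a test is inaccurate with
probability at most $2^de^{-\Omega(d^3)}$. So with probability $1-o(1)$, the
first $2^{d^2}$ tests are all accurate.

While the tests are accurate, no positive counterexample is covered by an
active seed. By Lemma~\ref{lem:copies} there are fewer than $M$ positive
counterexamples, except with probability $e^{-4}$.

A negative counterexample is accepted by some test. Storing it removes at
least a $2^{-\kappa-3}$ fraction of the corresponding body. By
\eqref{eq:vol}, this happens at most $2^{\kappa+3}D$ times per seed. Over all
copies and stages there are $2^{O(E)}$ seeds, and $\kappa=O(E)$. So the
numbers of queries and of tests are $2^{O(E)}<2^{d^2}$.

The remaining work consists of solving linear programs and sampling from
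polytopes with $2^{O(E)}$ constraints, so the running time is $2^{O(E)}$ (see
Appendix~\ref{app:model}). Taking $t=\Theta(\sqrt d\log d)$ in \eqref{eq:E}
gives our main theorem.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that EQ-learns unions, and hence also
intersections, of $s$ arbitrary halfspaces over $\{0,1\}^n$ in time
$2^{O(\sqrt n\log^2n\log(ns))}$.
\end{theorem}

\section{Proper EQ-learning of unions of halfspaces}

To make the algorithm proper we must replace each test by a union of
halfspaces. Random points of the body will not do, because the oracle could
refute them one at a time while removing almost no volume. We use averages
of random points instead. The \emph{depth} of $w$ in $K$ is the least
fraction of the volume of $K$ lying in a closed halfspace that contains $w$.

\begin{lemma}\label{lem:depth}
Let $K\subset\R^d$ be a convex body, let $k\ge2$, and let
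$I=d\log k/(k-1)$. For some $j\le k$, the average of $j$ independent uniform
points of $K$ has depth at least $2^{-e(2I+1)}$ with probability at least
$1/2$.
\end{lemma}

The proof is in Appendix~\ref{app:depth}.

\begin{theorem}\label{thm:proper}
There is a randomized algorithm that EQ-learns unions of $s$ arbitrary
halfspaces over $\{0,1\}^n$ in time $2^{O(n^{2/3}\log n\log(ns))}$, using only
unions of halfspaces as hypotheses.
\end{theorem}

\begin{proof}
Take $t=\Theta(d^{2/3})$, $k=\lceil d^{1/3}\rceil$ and
$\zeta=2^{-\kappa-1-e(2I+1)}$. Then $E=O(d^{2/3}\log d\log(ds))$, and both
$\kappa k$ and $\log(1/\zeta)$ are $O(E)$.

Run the $P$ copies of \textsc{Predict} as before. For each active seed, with
body $K$, make a \emph{list}. For each $j\le k$, the list contains
$2^{(\kappa+1)k}d^3$ independent averages of $j$ uniform points of $K$. The
hypothesis is the union of the halfspaces $w\cdot x>0$ over all listed $w$.

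Suppose the seed covers $x$. Then $j\le k$ uniform points all lie in
$\{w\in K:w\cdot x>0\}$ with probability at least $2^{-(\kappa+1)k}$. Apply
Lemma~\ref{lem:depth} to the closure of this set. Except with probability
$2^de^{-d^3/2}$, the list has the following property: for every covered $x$,
it contains a $w$ with $w\cdot x>0$ whose depth in $K$ is at least $\zeta$.

A positive counterexample is given to every copy, and all lists are redrawn.
On a negative counterexample $z$, we use $d^3/\zeta$ samples from each active
body $K$ to distinguish $\mu_K(z)\ge\zeta$ from $\mu_K(z)<\zeta/4$. If some
body gives the first answer, we store $z$ and redraw all lists. Otherwise we
do not store $z$, and we only delete the listed $w$ with $w\cdot z>0$. These
have depth less than $\zeta$, so the property of the lists is preserved.

As before, with probability $1-o(1)$ none of these random steps fails. Then
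no positive counterexample is covered, so by Lemma~\ref{lem:copies} there are
fewer than $M$ of them, except with probability $e^{-4}$. By \eqref{eq:vol},
each seed causes at most $4D/\zeta$ negative examples to be stored. Hence the
lists are drawn $2^{O(E)}$ times. Every other counterexample deletes one of
the $2^{O(E)}$ listed vectors. The total time is $2^{O(E)}$.
\end{proof}

\section{The exponent $1/2$ is conditionally optimal}\label{sec:lower}

For $c\in\mathbb Z_q^m$, let $g_c(a)=1$ iff $(c\cdot a\bmod q)<q/2$.
Predicting $g_c$ from uniform random examples is a form of the
\emph{learning with rounding} problem~\cite{BPR12}. For general
$q=\poly(m)$, we know of no algorithm for it that runs in time
$2^{m^{1-\Omega(1)}}$. The following reduction is that of Klivans and
Sherstov~\cite{KS09}. We include it to record the exponent.

\begin{proposition}
Suppose that for some $\epsilon>0$, unions of $\poly(n)$ halfspaces over
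$\{0,1\}^n$ can be EQ-learned in time $2^{O(n^{1/2-\epsilon})}$. Then for
every $q=\poly(m)$, the functions $g_c$ can be EQ-learned, and hence
PAC-learned, in time $2^{O(m^{1-\epsilon})}$.
\end{proposition}

\begin{proof}
Write $a$ in binary, and map it to the $n=(m\lceil\log q\rceil)^2$ products
of pairs of its bits. We have $g_c(a)=1$ iff the integer $c\cdot a$ lies in
one of $mq$ intervals $[\alpha,\beta]$ with integer endpoints. Membership in
such an interval is the condition
$(c\cdot a-\alpha+\frac12)(\beta+\frac12-c\cdot a)>0$, which is a halfspace
in the new variables. Run the assumed algorithm on the union of these
halfspaces, composing each hypothesis with the map. The image of a
counterexample for $g_c$ is a counterexample for the union. Finally,
$n^{1/2-\epsilon}=O(m^{1-\epsilon})$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{APS26} J.~Alman, S.~Patel and R.~A.~Servedio. Learning functions of
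halfspaces. arXiv:2603.08700, 2026.

\bibitem{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine
Learning} 2, 1988.

\bibitem{AAFL96} B.~Awerbuch, Y.~Azar, A.~Fiat and T.~Leighton. Making
commitments in the face of uncertainty: how to pick a winner almost every
time. \emph{STOC}, 1996.

\bibitem{BPR12} A.~Banerjee, C.~Peikert and A.~Rosen. Pseudorandom functions
and lattices. \emph{EUROCRYPT}, 2012.

\bibitem{DFK91} M.~Dyer, A.~Frieze and R.~Kannan. A random polynomial-time
algorithm for approximating the volume of convex bodies. \emph{J.~ACM} 38,
1991.

\bibitem{HKSS12} L.~Hellerstein, D.~Kletenik, L.~Sellie and R.~A.~Servedio.
Tight bounds on proper equivalence query learning of DNF. \emph{COLT}, 2012.
arXiv:1111.1124.

\bibitem{HLL00} D.~Helmbold, N.~Littlestone and P.~Long. Apple tasting.
\emph{Information and Computation} 161, 2000.

\bibitem{KV83} V.~Kaimanovich and A.~Vershik. Random walks on discrete
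groups: boundary and entropy. \emph{Annals of Probability} 11, 1983.

\bibitem{KLMZ17} D.~Kane, S.~Lovett, S.~Moran and J.~Zhang. Active
classification with comparison queries. \emph{FOCS}, 2017.

\bibitem{KOS04} A.~Klivans, R.~O'Donnell and R.~A.~Servedio. Learning
intersections and thresholds of halfspaces. \emph{JCSS} 68, 2004.

\bibitem{KS07} A.~Klivans and A.~Sherstov. Unconditional lower bounds for
learning intersections of halfspaces. \emph{Machine Learning} 69, 2007.

\bibitem{KS09} A.~Klivans and A.~Sherstov. Cryptographic hardness for
learning intersections of halfspaces. \emph{JCSS} 75, 2009.

\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes
abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave
functions and sampling algorithms. \emph{Random Structures and Algorithms}
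30, 2007.

\bibitem{MT94} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn?
In \emph{Computational Learning Theory and Natural Learning Systems}, vol.~1,
MIT Press, 1994.

\bibitem{PV26} S.~Patel and S.~Vempala. Tight bounds for learning polyhedra
with a margin. arXiv:2604.14614, 2026.

\bibitem{She13} A.~Sherstov. Optimal bounds for sign-representing the
intersection of two halfspaces by polynomials. \emph{Combinatorica} 33, 2013.

\bibitem{Tie24} S.~Tiegel. Improved hardness results for learning
intersections of halfspaces. \emph{COLT}, 2024.

\bibitem{Two26} Learning intersections of two halfspaces. Preprint,
arXiv:2612.19653.

\bibitem{Agn27} Subexponential-time agnostic learning of halfspace
compositions. Preprint, arXiv:2612.42369.

\end{thebibliography}

\appendix

\section{The learning model}\label{app:model}

In an equivalence query, the learner presents a circuit $h$. The oracle
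answers yes if $h$ agrees with the target $f$ on all of $\{0,1\}^n$.
Otherwise it returns any $x$ with $h(x)\ne f(x)$. This counterexample is
\emph{positive} if $f(x)=1$ and \emph{negative} if $f(x)=0$. The oracle may
see all coins that the learner has tossed so far.

A randomized algorithm \emph{EQ-learns} a class in time $T$ if, for every
target in the class and every oracle, it receives the answer yes within $T$
steps with probability at least $9/10$. The time includes writing the
hypotheses. Restarting reduces the failure probability geometrically. A
learner for unions of halfspaces is \emph{proper} if every hypothesis is a
union of halfspaces, of any number. An EQ algorithm yields a mistake-bound
algorithm and a PAC algorithm with polynomial overhead~\cite{Ang88,Lit88}.

Our bodies are polytopes in $[-1,1]^d$ whose constraints have $\poly(d)$
bits, and each contains a cube of side $2^{-\poly(d)}$. One can sample from
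such a polytope to within total variation distance $2^{-d^3}$, in time
polynomial in $d$ and the number of constraints~\cite{DFK91,LV07}. We use the
samples and their averages only through the signs of $w\cdot x$ for
$x\in X$. With $\poly(d)$ bits of precision, these signs are all correct
except with probability $2^{-d^3}$. We draw fewer than $2^{d^2}$ samples, so
treating them as exact changes the success probability by $o(1)$.

\section{Proofs}

\subsection{Proof of Fact~\ref{fact:convex}}\label{app:convex}

(a) Let $w_0\in K$ maximize $w\cdot x$. The map
$w\mapsto(1-\frac1{2d})w+\frac1{2d}w_0$ sends $\{w\in K:w\cdot x\ge-\eta\}$
into $\{w\in K:w\cdot x>0\}$. It multiplies volume by
$(1-\frac1{2d})^d\ge\frac12$.

(b) We may assume that $x$ is a unit vector. Let $\omega$ and $\omega'$ be
the widths of $K$ and $K'$ in direction $x$. Let $\alpha$ be the largest area
of a section of $K$ orthogonal to $x$. The cones over this section with
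apexes at the two extremes of $K$ show that $\vol K\ge\alpha\omega/d$. Also
$\vol K'\le\alpha\omega'$. Hence $\omega\le2d\omega'$. Since $0\in K$, we get
$\|x\|_K\le\omega\le2d\omega'\le4d\|x\|_{K'}$.

(c) Choose $v$ points of the set that span a parallelepiped of largest
volume, and apply Cramer's rule. \qed

\subsection{Proof of Lemma~\ref{lem:depth}}\label{app:depth}

Let $W_1,\dots,W_k$ be independent and uniform in $K$, let
$T_j=W_1+\dots+W_j$, and let $h$ denote differential entropy. We have
$h(T_1)=\log\vol K$. Since $T_k\in kK$, we also have
$h(T_k)\le\log\vol K+d\log k$. So for some $2\le j\le k$, the mutual
information between $W_1$ and $T_j$, which equals $h(T_j)-h(T_{j-1})$, is at
most $I$.

Let $\nu$ be the conditional law of $W_1$ given $T_j$. By Markov's
inequality, with probability at least $1/2$ the relative entropy of $\nu$
with respect to the uniform law on $K$ is at most $2I$. Suppose this is so.

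The law $\nu$ is log-concave, because sums of independent log-concave vectors
are log-concave. By symmetry its mean is $T_j/j$. Gr\"unbaum's inequality for
log-concave laws (see~\cite{LV07}) states that every closed halfspace
containing the mean has probability at least $1/e$. Suppose such a halfspace
contains a fraction $\mu$ of the volume of $K$. The data processing
inequality gives $2I\ge\frac1e\log\frac1\mu-1$, that is,
$\mu\ge2^{-e(2I+1)}$. \qed

\end{document}
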